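# FedSLR: Optimal Neuron-wise Learning Rates Against Forgetting, and an Exponential Gap Between Two and Three Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client that lacks some class tends to damage the model on that class. FedNLR counters this by giving each neuron its own learning rate, with a ratio of at most $\mu$ inside each layer. How much protection can a ratio $\mu$ buy for a client that never sees the absent data? We answer this question for wide ReLU networks in the kernel regime. We measure forgetting by the effect of a local step on inputs at angle at least $\theta$ from the training input, relative to its effect on that input, in the worst case over the input dimension. With two layers, the least possible forgetting is $\mu^{-(1-\cos\theta)/(3+\cos\theta)+o(1)}$. With three or more layers it is $\exp(-\Theta(\theta^2\mu^{4/3}))$. The latter rate is attained by FedSLR, a rule with Sign-based Learning Rates that uses only the received model, the local input and synthetic probes. Both lower bounds cover every rule. In contrast, rates that increase with the mean activation, as in FedNLR, leave constant forgetting for every $\mu$.

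**CCS Concepts:** • Theory of computation → Machine learning theory.

**Keywords:** Federated Learning; Neuron-wise Learning Rates; Forgetting; Depth Separation

## 1 Introduction

In federated learning (FL), clients train copies of a shared model and a server averages the results [15]. When a class is missing from a client, local training can erase what the model knows about it [13, 14]. The client cannot rehearse the missing examples, because they belong to other clients.

Wang et al. [20] studied this effect one neuron at a time. For a two-layer network, they showed that a local step lowers the activation of the neurons bound to an absent class, and named the effect *neuron drift*. Their algorithm FedNLR gives small learning rates to neurons with low mean activation on the local data. Its central parameter is the ratio $\mu$ between the largest and smallest rate in a layer. They set $\mu$ by a heuristic and left the analysis of deeper networks open.

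In this paper, we ask what the best rule of ratio $\mu$ can achieve. The answer depends sharply on depth. In a two-layer network, every neuron that is active on both a local and an absent input does harm. The client can only favor neurons that are unlikely to be active elsewhere, and these are rare. In a deeper network, some neurons receive backpropagated signals of opposite signs on the two inputs. Speeding them up *cancels* the harm done by the others, and the client can find them without the absent data.

Our contributions, all for wide networks in the kernel regime, are:

- We show that forgetting occurs at every depth and that activation-based rates do not remove it. Per step, FedNLR forgets at least as much as FedAvg. Per unit of local progress, no layer improves by more than a factor of two (Theorem 1).
- We propose FedSLR, which reduces forgetting to $\exp(-\Omega(\theta^2\mu^{4/3}))$ with three or more layers. No rule improves the order of this exponent (Theorem 3).
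- We determine the optimal two-layer exponent (Theorem 4). Reaching forgetting $\epsilon$ takes a ratio polynomial in $1/\epsilon$ with two layers, and only $\Theta(\theta^{-3/2}\log^{3/4}(1/\epsilon))$ with three.

## 2 Related Work

**Drift and Local Learning Rates in FL.** Drift has been addressed through gradient corrections [11], restricted softmax updates [14] and distillation [13]. Client-specific preconditioners are known to bias the solution [21]. Outside FL, forgetting has been reduced by slowing important neurons [16] or the output rows of absent tokens [8]. La-MAML [7] and gradient masked averaging [19] scale updates by the agreement between gradients from different data. These works do not determine what a given range of rates can achieve.

**Forgetting in Wide Networks.** The neural tangent kernel [10] describes interference between inputs [5]. Our measure of forgetting is the ratio that He and Su [9] use to define local elasticity. Orthogonal gradient descent [6] provably prevents forgetting in this regime [2], but it needs gradients on the protected data. Locality can also be obtained by changing the activation function [12]. With uniform rates, deep and shallow ReLU kernels have essentially the same function spaces [3]. The behavior of these kernels at small angles, which underlies that result, is also used here. Our two-layer rule borrows the idea of locality-sensitive filters [1].

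Our guarantee needs neither protected data nor a change of architecture. To our knowledge, these are the first matching bounds on forgetting in terms of the range of neuron-wise rates.

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** Clients train a binary classifier with logit $f_{\mathbf w}(x)$ on unit vectors $x\in\mathbb R^d$, using the logistic loss. A local step on $x$ changes the incoming weights of neuron $m$ in layer $l$ by

$$\mathbf w_{l,m}\leftarrow \mathbf w_{l,m}+\beta\,\eta_{l,m}\nabla_{\mathbf w_{l,m}}f_{\mathbf w}(x).\tag{1}$$

Here $\beta\in[-1,1]$ is minus the derivative of the loss, and has the sign of the label. Nonnegative rates, not all zero, have *ratio $\mu$* if $\max_m\eta_{l,m}\le\mu\min_m\eta_{l,m}$ in each layer. This is the constraint of [20], except that we let each layer have its own base rate, possibly zero.

**Basics of wide ReLU networks.** The network has $L\ge2$ layers, of which $L-1$ are hidden and have width $M$:

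$$\phi_0=\frac{(x,1)}{\sqrt2},\qquad z_l=W_l\phi_{l-1},\qquad \phi_l=\sqrt{2/M}\,\mathrm{ReLU}(z_l),\qquad f=z_L\in\mathbb R.$$

A hidden neuron has *gate* $g_{l,m}=\mathbf 1\{z_{l,m}>0\}$ and *backward signal* $b_{l,m}=\partial f/\partial\phi_{l,m}$.

**Assumption 1. (Kernel regime).** *The initialization $\mathbf w^0$ has independent $N(0,1)$ entries. For some constant $r$, the global model satisfies $\|\mathbf w-\mathbf w^0\|\le r$ with probability tending to one.*

The global model may otherwise depend on all clients' data. Unless stated otherwise, limits are in probability as $M\to\infty$ with everything else fixed, and $c,C>0$ depend only on $L$.

For inputs $x,x'$, put $t=(1+\langle x,x'\rangle)/2\in[0,1]$. The arc-cosine kernels [4] are $\kappa_0(s)=\frac12+\frac1\pi\arcsin s$ and $\kappa_1(s)=\frac1\pi+\int_0^s\kappa_0$. For standard normals $U,V$ with correlation $s$, they equal $2\Pr(U>0,V>0)$ and $2\mathbb E[U_+V_+]$. Define

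$$\Sigma_1(t)=t,\qquad \Sigma_{l+1}=\kappa_1(\Sigma_l),\qquad S_l=\prod_{i=l+1}^{L-1}\kappa_0(\Sigma_i).$$

Let $Z_l,B_l$ be independent centered Gaussian fields with covariances $\Sigma_l,S_l$. Both have unit variance.

**Lemma 1.** *Fix inputs $x_1,\dots,x_n$ and a radius $r$. Uniformly over $\|\mathbf w-\mathbf w^0\|\le r$:*

*(a) In each hidden layer, the empirical law over $m$ of $(z_{l,m}(x_i),b_{l,m}(x_i))_{i\le n}$ converges in the 2-Wasserstein distance to the law of $(Z_l(x_i),B_l(x_i))_{i\le n}$.*

*(b) $\|\nabla f_{\mathbf w}(x_i)\|=O(1)$ and $\|\nabla f_{\mathbf w}(x_i)-\nabla f_{\mathbf w^0}(x_i)\|=o(1)$.*

This standard fact is derived from [22] in Appendix A. By (a), averages over neurons converge for all test functions of at most quadratic growth that are continuous almost everywhere under the limit law.

Set $\Theta^\eta_l(x,x')=\sum_m\eta_{l,m}\langle\nabla_{\mathbf w_{l,m}}f(x),\nabla_{\mathbf w_{l,m}}f(x')\rangle$ and $\Theta^\eta=\sum_l\Theta_l^\eta$. The output layer gives $\eta_L(\Sigma_L+o(1))$, and a hidden layer gives

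$$\Theta_l^\eta(x,x')=(\Sigma_l+o(1))\,\frac2M\sum_m\eta_{l,m}\,b_{l,m}(x)b_{l,m}(x')\,g_{l,m}(x)g_{l,m}(x').\tag{2}$$

By (b), any fixed number $E$ of steps with bounded rates $\eta^i$ preserves Assumption 1 and changes the logit by

$$\Delta f(x')=\sum_{i=1}^E\beta_i\,\Theta^{\eta^i}(x_i,x')+o(1).\tag{3}$$

Averaging models at the server averages these changes, up to $o(1)$.

## 4 Forgetting Under Activation-based Rates

Suppose $x$ is local and $x'$ belongs to the absent class. By (3), a positive value of $\Theta^\eta(x,x')$ pushes $x'$ toward the wrong label. Shrinking all rates would trivially shrink this effect, so we compare it with the progress made on $x$.

**Definition 1.** *The forgetting ratio is $R^\eta(x,x')=\Theta^\eta(x,x')/\Theta^\eta(x,x)$. The ratio $R_l^\eta$ of one layer is defined in the same way from $\Theta_l^\eta$.*

For FedAvg all rates equal one. Then (2) gives $R_l^{\mathbf 1}\to\Sigma_lS_l\kappa_0(\Sigma_l)$, which is positive whenever $x'\ne-x$. FedNLR uses an increasing function of the mean activation $\bar h_{l,m}=\frac1n\sum_i\mathrm{ReLU}(z_{l,m}(x_i))$ over the local inputs.

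**Theorem 1.** *Suppose the rates of a hidden layer have mean one and ratio $\mu$, and are a nondecreasing function of $\bar h_{l,m}$. The function may depend on the model. For each local input $x$ and each input $x'$,*

$$\Theta_l^\eta(x,x')\ge\Theta_l^{\mathbf 1}(x,x')-o(1),\qquad R_l^\eta\ge\tfrac12\Sigma_lS_l-o(1)\ge\tfrac12R_l^{\mathbf 1}-o(1).$$

*If $n=1$, then $R_l^\eta\ge R_l^{\mathbf 1}-o(1)$.*

*Proof.* Write $\eta_{l,m}=\int\mathbf 1\{\bar h_{l,m}>s\}\,d\nu(s)$, where $\nu$ is a positive measure on $\{-1\}\cup[0,\infty)$ of mass at most $\mu$. Let $I_s=\mathbf 1\{\frac1n\sum_iZ_l(x_i)_+>s\}$. Let $G,G'$ be the indicators of $Z_l(x)>0$ and $Z_l(x')>0$.

The limiting mean activation has no atom in $(0,\infty)$, since it is positively homogeneous in a Gaussian vector. Lemma 1 therefore applies to (2) for each threshold $s$. The convergence is uniform in $s\ge0$, because the positive and negative parts of the summands give monotone functions of $s$ with continuous limits on $[0,\infty]$. Since $B_l$ and $Z_l$ are independent,

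$$\Theta_l^\eta(x,x')=2\Sigma_lS_l\int\mathbb E[I_sGG']\,d\nu+o(1),\qquad \int\mathbb E I_s\,d\nu=1+o(1).$$

Pitt's theorem [17] says that bounded increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Hence

$$\mathbb E[I_sGG']\ge\mathbb E[I_s]\,\mathbb E[GG'],\qquad \mathbb E[I_sGG']\ge\tfrac12\mathbb E[I_sG].$$

Integrating gives the first two claims, because $\Theta_l^\eta(x,x)\ge1/\mu-o(1)$.

If $n=1$, then $I_sG=\mathbf 1\{Z_l(x)>s_+\}$. The probability of $G'=1$ given $Z_l(x)$ is nondecreasing in $Z_l(x)$. Thus $\mathbb E[I_sGG']\ge\kappa_0(\Sigma_l)\mathbb E[I_sG]$, which gives the last claim. □

The ratio $R^\eta$ is a weighted average of the layer ratios, and $\Sigma_l\ge t$ and $S_l\ge S_1$. So FedNLR has $R^\eta\ge\frac12tS_1(t)-o(1)$, whatever its ratio and base rates.

## 5 Methodology

When $L\ge3$, the products $b_{1,m}(x)b_{1,m}(x')$ in (2) take both signs. FedSLR trains only the first layer, and reweights these products so that they nearly cancel for all distant $x'$ at once.

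The client chooses synthetic *probes* $p_1,\dots,p_J$ on the sphere and real coefficients $\gamma_j$. Put

$$e=\sum_j\gamma_jB_1(p_j),\qquad \psi(x')=\mathbb E[e\,B_1(x')],$$

normalized so that $\psi(x)=1$. The *profile* $\psi$ and the $L^2$ norm $\|e\|\ge1$ are explicit sums of values of $S_1$. Define $\alpha\in(0,\pi/2]$ and $\mu_\alpha$ by

$$\sin\alpha=\frac1{\|e\|},\qquad \mu_\alpha=1+\frac{\pi}{\tan\alpha-\alpha}\le1+3\pi\|e\|^3,\tag{4}$$

with $\mu_{\pi/2}=1$. The inequality follows from $\tan\alpha-\alpha\ge\alpha^3/3$. Using backward passes through the received model, the client sets

$$u_m=b_{1,m}(x),\quad v_m=u_m-\frac{\sum_j\gamma_jb_{1,m}(p_j)}{\|e\|^2},\quad \eta_{1,m}=\begin{cases}\mu_\alpha&\text{if }u_mv_m<0,\\1&\text{otherwise.}\end{cases}\tag{5}$$

> **Algorithm 1: One round of FedSLR**
>
> 1. The server sends $\mathbf w$ to the clients.
> 2. For each local input, a client takes the probes of Lemma 3 (Appendix A) and computes the rates (5) at $\mathbf w$.
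> 3. The client runs $E$ steps (1) on the first layer. Each step uses the rates of its input, times a common base rate.
> 4. The server averages the returned models.

**Theorem 2.** *The rates (5) satisfy $R^\eta(x,x')\to t\,\kappa_0(t)\,\psi(x')$ for every $x'$.*

*Proof.* Let $u=B_1(x)$ and $v=u-e/\|e\|^2$, and let $\eta$ be the limiting rate. Then $v\perp e$. We first show that $\mathbb E[\eta uv]=0$. This is clear if $v=0$. Otherwise $u$ and $\hat v=v/\|v\|$ are standard normals with correlation $\cos\alpha$, so

$$\mathbb E(u\hat v)_-=\kappa_1(-\cos\alpha)=\frac{\sin\alpha-\alpha\cos\alpha}{\pi}.$$

By (4), $\mathbb E[\eta u\hat v]=\cos\alpha-(\mu_\alpha-1)\mathbb E(u\hat v)_-=0$.

Gaussian regression on $e$ and $v$ gives $B_1(x')=\psi(x')(u-v)+av+Y$, where $a$ is a scalar and $Y$ is centered and independent of $(u,v)$. Hence $\mathbb E[\eta uB_1(x')]=\psi(x')\mathbb E[\eta u^2]$. The gates are independent of $B_1$ in the limit, so (2) gives the result. □

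**Example 1.** Take the two inputs $(1,1/3)$ and $(1/3,1)$ of [20, Example 1] and normalize them, so that $t=0.8$. Suppose for this example that $x'$ is known. Choosing $e$ proportional to $B_1(x)-S_1(t)B_1(x')$ gives $\psi(x')=0$ and $\cos\alpha=S_1(t)$. By (4), forgetting vanishes at $\mu\approx33$ for $L=3$ and at $\mu\approx2.6$ for $L=9$.

## 6 Theoretical Analysis

A *rule* is any measurable map from the received model and the local input to rates of ratio $\mu$. It may depend on $M,d,\theta$, but it does not see $x'$.

**Definition 2.** *Let $\varepsilon_L(\mu,\theta)$ be the infimum of all $\epsilon$ with the following property. In every dimension $d$, some rule satisfies $\Pr(|R^\eta(x,x')|>\epsilon)\to0$ under Assumption 1, for each pair $x,x'$ at angle at least $\theta$.*

**Theorem 3.** *For every $L\ge3$, $\mu\ge1$ and $0<\theta\le\pi/2$,*

$$c\exp\!\big(-C\theta^2\mu^{4/3}\big)\le\varepsilon_L(\mu,\theta)\le C\exp\!\big(-c\,\theta^2\mu^{4/3}\big).$$

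*FedSLR attains the upper bound.*

**Theorem 4.** *For fixed $0<\theta\le\pi/2$, as $\mu\to\infty$,*

$$\varepsilon_2(\mu,\theta)=\mu^{-\frac{1-\cos\theta}{3+\cos\theta}+o(1)}.$$

The exponent $4/3$ has two sources. A profile that decays like $t^q$ costs $\|e\|\approx q^{1/4}$, and by (4) a profile of norm $\|e\|$ costs $\mu\approx\|e\|^3$.

Theorem 3 also controls a whole round. Let $\Delta_i$ be the change that step $i$ makes at its own input. By (3), each $x'$ at angle at least $\theta$ from all local inputs satisfies

$$|\Delta f(x')|\le Ce^{-c\theta^2\mu^{4/3}}\sum_{i=1}^E|\Delta_i|+o(1).$$

Algorithm 1 changes its rates with the example, whereas FedNLR fixes them for a round. Faster than polynomial decay is still possible under that restriction, which also permits minibatches.

**Theorem 5.** *Let $L\ge3$, and let the local inputs $x_1,\dots,x_n$ have pairwise angles at least $\theta$. From these inputs and the model, one can compute a single vector of rates of ratio $\mu$ such that*

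$$|R^\eta(x_i,x')|\le C'\exp\!\big(-c'\mu^{4/(3n)}\big)+o(1)$$

*for each $i$ and each $x'$ at angle at least $\theta$ from all local inputs. The constants $c',C'>0$ depend only on $L,n,\theta$.*

The proofs are in Appendices A and B.

## 7 Conclusion

Neuron-wise learning rates can protect data that a client never sees. In wide networks, the useful statistic is the backward signal, and rates that grow with the activation leave constant forgetting. A second hidden layer makes cancellation possible and improves the optimal protection from polynomial to $\exp(-\Theta(\theta^2\mu^{4/3}))$. Further layers can change only the constants.

Our results concern the kernel regime, so they do not contradict the gains that [20] reports for finite networks that learn features. We ran no experiments, and we give no bound on the width or the number of probes required. The lower bounds are for the worst case over dimensions. Protection also suppresses useful transfer beyond the angle $\theta$. Finally, we do not know the optimal dependence on $n$ in Theorem 5.

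## A Upper Bounds for Deep Networks

### A.1 Lemmas

*Proof of Lemma 1.* At $\mathbf w^0$, the master theorem of [22] states that averages over neurons of polynomially bounded functions of the forward and backward variables converge almost surely to the corresponding Gaussian expectations. For our network the limiting fields are the independent fields $Z_l,B_l$. This gives (a) at $\mathbf w^0$.

With probability tending to one, $\|W_l^0\|_{\rm op}\le3\sqrt M$ for $l\ge2$, $\|\phi_l\|\le2$ and $\|b_l\|\le2\sqrt M$. Let $\Delta$ denote the change from $\mathbf w^0$ to $\mathbf w$. Then $\|\Delta z_1\|\le r$ and

$$\|\Delta z_{l+1}\|\le(3\sqrt M+r)\sqrt{2/M}\,\|\Delta z_l\|+2r,$$

so every $\|\Delta z_l\|$ is $O(1)$. For any $\delta>0$, at most $\#\{m:|z_{l,m}|\le\delta\}+O(\delta^{-2})$ gates change. Thus $o(M)$ gates change. By (a) at $\mathbf w^0$, the squared entries of $b_l$ are uniformly integrable, so $b_l$ has norm $o(\sqrt M)$ on those neurons.

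Now use $b_{L-1}=W_L^T$ and $b_l=\sqrt{2/M}\,W_{l+1}^T(g_{l+1}\odot b_{l+1})$. Downward induction shows that $\|\Delta b_l\|$ and $\|\Delta(g_l\odot b_l)\|$ are $o(\sqrt M)$, which proves (a). Part (b) follows from $\nabla_{W_l}f=\sqrt{2/M}\,(g_l\odot b_l)\phi_{l-1}^T$ and $\nabla_{W_L}f=\phi_{L-1}^T$. □

**Lemma 2.** *Each $\Sigma_l$ and $S_l$ is a power series in $t$ with nonnegative coefficients summing to one. On $[0,1]$,*

$$\Sigma_l\ge t,\qquad 1-S_l\le C\sqrt{1-t},\qquad 1-\Sigma_l'\le C\sqrt{1-t}.$$

*If $L\ge3$, then also $1-S_1\ge c\sqrt{1-t}$.*

*Proof.* Both $\kappa_0$ and $\kappa_1$ have the coefficient property, and products and compositions preserve it. Since $\kappa_1(1)=1$ and $\frac12\le\kappa_1'\le1$ on $[0,1]$, we have $2^{1-l}(1-t)\le1-\Sigma_l\le1-t$. The remaining claims follow from $1-\kappa_0(s)=\frac1\pi\arccos s\asymp\sqrt{1-s}$, the definition of $S_l$, and $\Sigma_l'=\prod_{i<l}\kappa_0(\Sigma_i)$. □

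We use repeatedly that, for $0<\delta\le1$ and integers $j\ge0$,

$$\tfrac12\min(1,j\delta)\le1-(1-\delta)^j\le\min(1,j\delta).\tag{6}$$

**Lemma 3.** *Let $L\ge3$. For each $x$, $\theta$ and integer $q\ge1$, there are finitely many probes and coefficients such that $\psi(x)=1$, $\|e\|\le Cq^{1/4}$, and $|\psi(x')|\le3e^{-q\theta^2/4}$ for all $x'$ at angle at least $\theta$ from $x$.*

*Proof.* Write $S_1=\sum_jc_jt^j$ and $\tau_q=\sum_{j\ge q}c_j$. Lemma 2 and (6) with $\delta=1/q$ give $\tau_q\le Cq^{-1/2}$. Hence $\sum_{j<q}jc_j\le\sum_{i=1}^q\tau_i\le2C\sqrt q$, and

$$c\sqrt\delta\le1-S_1(1-\delta)\le\tau_q+2C\delta\sqrt q.$$

Taking $\delta=(c/4C)^2/q$ gives $\tau_q\ge c^2/(8C\sqrt q)$.

Each $t^j$ is a positive semidefinite kernel. So $B_1$ can be realized as a sum of two independent fields, with covariances $\sum_{j<q}c_jt^j$ and $\sum_{j\ge q}c_jt^j$. Take the value of the second field at $x$, and let $e_0$ be its projection onto the closed span of all values of $B_1$. Then

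$$\|e_0\|\le\sqrt{\tau_q},\qquad \mathbb E[e_0B_1(x')]=\sum_{j\ge q}c_jt^j\in[0,\tau_qt^q].$$

Put $t_0=\cos^2(\theta/2)\le e^{-\theta^2/4}$. Choose a finite combination $e_1$ of values of $B_1$ with $\|e_1-e_0\|\le\tau_qt_0^q/2$. Then $\|e_1\|\le\frac32\sqrt{\tau_q}$ and $\mathbb E[e_1B_1(x)]\ge\tau_q/2$. Also $|\mathbb E[e_1B_1(x')]|\le\frac32\tau_qt_0^q$ whenever $t\le t_0$. Take $e=e_1/\mathbb E[e_1B_1(x)]$. □

### A.2 Proof of the Upper Bound in Theorem 3

By (4), the probes of Lemma 3 need a ratio of at most $C_1q^{3/4}$, where $C_1$ depends only on $L$. Take $q=\lfloor(\mu/C_1)^{4/3}\rfloor$. If $q\ge1$, Theorem 2 bounds the limiting forgetting by $3e^{-q\theta^2/4}$. If $q=0$, uniform rates give forgetting at most one, which the prefactor $C$ covers. □

### A.3 Proof of Theorem 5

Take $e_i$ from Lemma 3 for each $x_i$, with $q$ so large that $\delta=3e^{-q\theta^2/4}\le1/(2n)$. For $a\in\mathbb R^n$, let $e_a=\sum a_ie_i$ and $u_a=\sum a_iB_1(x_i)$. Then

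$$\mathbb E[e_au_a]\ge\tfrac12|a|^2,\qquad \|e_a\|\le C\sqrt n\,q^{1/4}|a|,\qquad \|u_a\|\le\sqrt n\,|a|.$$

In particular $\|e_a\|\ge|a|/(2\sqrt n)$. Let $\Pi$ be the projection onto the span of the $e_i$. For $x'$ as in the theorem, these bounds give

$$\|\Pi u_a\|\ge\frac{\|u_a\|}{2Cnq^{1/4}},\qquad \|\Pi B_1(x')\|\le2n\delta.\tag{7}$$

Choose an orthonormal basis $u^1,\dots,u^n$ of the span of the $B_1(x_i)$ that diagonalizes the form $\|\Pi u\|^2$. Put $v^j=u^j-\Pi u^j$. The pairs $(u^j,v^j)$ are mutually orthogonal, hence independent.

Let $\eta^j$ be the sign rule (5) for the $j$-th pair, with $\sin\alpha_j=\|\Pi u^j\|$, and set $\eta=\prod_j\eta^j$. All these variables are finite combinations of values of $B_1$, so the client can evaluate the rule on each first-layer neuron. By (4) and (7), its ratio is at most $\mu_q=(Cn^3q^{3/4})^n$.

The proof of Theorem 2 gives $\mathbb E[\eta^ju^jv^j]=0$, and symmetry gives $\mathbb E[\eta^ju^j]=0$. Thus $\mathbb E[\eta u^jv^i]=0$ for all $i,j$. The variable $B_1(x')-\Pi B_1(x')$ is a combination of the $v^i$ plus a centered variable independent of all the pairs. Therefore

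$$|\mathbb E[\eta B_1(x_i)B_1(x')]|=|\mathbb E[\eta B_1(x_i)\,\Pi B_1(x')]|\le2n\delta\mu_q.$$

Since $\mathbb E[\eta B_1(x_i)^2]\ge1$, the limiting forgetting is at most $6n\mu_qe^{-q\theta^2/4}$. For large $\mu$, take the largest $q$ with $\mu_q\le\mu$. Bounded $\mu$ is covered by uniform rates and the constant $C'$. □

## B Lower Bounds and the Two-Layer Exponent

We average the forgetting over many inputs that have inner product $\rho$ with $x$. The average is analytic in $\rho$ and stays large within distance $c\mu^{-4/3}$ of $\rho=1$. Analyticity then limits how fast it can decay.

### B.1 Lemmas

Put $A_l(\rho)=\Sigma_l(\frac{1+\rho}2)$. For a hidden layer, write $A_l(\rho)=\sum_ja_j\rho^j$ and $S_l(\frac{1+\rho}2)=\sum_ja'_j\rho^j$. Let $\xi_j,\xi_j'$ be independent standard normals, and let $\Phi$ be the normal distribution function, extended to an entire function. For complex $|\rho|<1$, define

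$$\bar Z(\rho)=\sum_j\sqrt{a_j}\,\xi_j\rho^j,\quad \bar B(\rho)=\sum_j\sqrt{a_j'}\,\xi_j'\rho^j,\quad s(\rho)=\sqrt{1-A_l(\rho^2)},\quad \bar G(\rho)=\Phi\!\left(\frac{\bar Z(\rho)}{s(\rho)}\right).$$

The principal root is analytic because

$$\operatorname{Re}s(\rho)^2\ge(1-a_0)(1-|\rho|^2)>0.\tag{8}$$

Write $Z=\bar Z(1)$, $B=\bar B(1)$ and $G=\mathbf 1\{Z>0\}$, suppressing the layer index.

**Lemma 4.** *Let $\epsilon>\varepsilon_L(\mu,\theta)$. There are weights $\omega_l\ge0$ summing to one, and random variables $\eta_l\in[1,\mu]$ defined jointly with the variables above, with the following property. Put*

$$H_l(\rho)=\mathbb E[\eta_lBG\,\bar B(\rho)\bar G(\rho)],\qquad P_l=\mathbb E[\eta_lB^2G]\ge\tfrac12,$$

$$F=\omega_LA_L+2\sum_{l<L}\omega_lA_lH_l,\qquad P=\omega_L+2\sum_{l<L}\omega_lP_l.$$

*Then each $H_l$ is analytic in the unit disc with $|H_l|\le\mu$, and $|F(\rho)|\le\epsilon P$ for $-1<\rho\le\cos\theta$.*

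*Proof.* **Analyticity.** For real $\rho,\rho'$,

$$\mathbb E[\bar G(\rho)\bar G(\rho')]=\tfrac12\kappa_0(A_l(\rho\rho'))=\sum_jq_j(\rho\rho')^j,$$

with $q_j\ge0$ and $\sum q_j=\frac12$. The vectors $(\sqrt{q_j}\rho^j)_j$ span a dense subspace of $\ell^2(\{j:q_j>0\})$, and mapping them to $\bar G(\rho)$ is an isometry. So $\bar G(\rho)=\sum_j\sqrt{q_j}\,Y_j\rho^j$ with orthonormal $Y_j$.

This series converges almost surely throughout the disc, and the identity theorem extends the equality to complex $\rho$. Thus $\bar G$ and $\bar B$ are independent $L^2$-valued analytic functions of norm at most one. The claims about $H_l$ follow for any $\eta_l\in[1,\mu]$.

**Passing to the limit.** For rational $\rho\in(-1,1)$ and $i\ge1$, let $x_{\rho,i}=\rho x+\sqrt{1-\rho^2}\,y_{\rho,i}$, where $x$ and all the $y_{\rho,i}$ are orthonormal. Enumerate these inputs. Together with $x$, the first $N$ of them fit in dimension $N+1$.

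By Definition 2 and Lemma 1, there are a width, a realization of the model and rates with two properties. First, $|R^\eta(x,x_{\rho,i})|\le\epsilon$ for those of the $N$ inputs that have $\rho\le\cos\theta$. Second, the empirical laws in Lemma 1(a) are within $1/N$ of their limits.

After a common rescaling, write the rates as $\omega_l\hat\eta_{l,m}$ with $\sum\omega_l=1$, $\hat\eta_{l,m}\in[1,\mu]$ and $\hat\eta_L=1$. Let $N\to\infty$. By tightness and a diagonal argument, along a subsequence the weights converge, and so do all finite-dimensional empirical laws of $(\hat\eta_{l,m},z_{l,m},b_{l,m})$. The limit is a joint law of $(\eta_l,Z_l,B_l)$. Wasserstein convergence gives uniform integrability, so (2) passes to the limit. For $x'=x_{\rho,i}$ with $\rho\le\cos\theta$, we obtain

$$\Big|\omega_LA_L(\rho)+2\sum_{l<L}\omega_lA_l(\rho)\,\mathbb E\big[\eta_lB_l(x)B_l(x')\mathbf 1\{Z_l(x)>0,\,Z_l(x')>0\}\big]\Big|\le\epsilon P.$$

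**Averaging.** Distinct inputs $x_{\rho,i},x_{\rho',i'}$ have inner product $\rho\rho'$. By comparing covariances, and extending the probability space, we may write $Z_l(x)=Z$ and $Z_l(x_{\rho,i})=\bar Z(\rho)+s(\rho)\xi_{\rho,i}$ with further independent standard normals. The same holds for $B_l$.

The averages over $i$ of $B_l(x_{\rho,i})\mathbf 1\{Z_l(x_{\rho,i})>0\}$ therefore converge in $L^2$ to $\bar B(\rho)\bar G(\rho)$. Since $\eta_l$ is bounded, averaging the last display gives $|F(\rho)|\le\epsilon P$, however $\eta_l$ depends on the fields. Continuity extends this to irrational $\rho$. □

**Lemma 5.** *Let $\mu\ge\mu_0(L)$ and $\delta=|1-\rho|\le1/\mu$, and suppose $1-|\rho|^2\ge\delta/(1+\log\mu)>0$. Then*

$$|H_l(\rho)|\le C(P_l+\mu\delta^{3/4}).$$

*If in addition $\rho$ is real and $\delta\le c\mu^{-4/3}$, then $H_l(\rho)\ge P_l/20$.*

*Proof.* Put $X=\bar Z(\rho)-Z$ and $D=\bar B(\rho)-B$. We have $|1-\rho^j|\le2\min(1,j\delta)$. By (6) and Lemma 2,

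$$\mathbb E|D|^2\le4\sum_ja_j'\min(1,j\delta)\le C\delta^{1/2},$$

$$\mathbb E|X|^2\le4\delta\sum_jja_j\min(1,j\delta)\le4\delta\big(\delta A_l'(1)+2A_l'(1)-2A_l'(1-\delta)\big)\le C\delta^{3/2}.$$

**The gate.** Let $\mathcal A$ be the event $|X|^2\le\operatorname{Re}s^2$. By (8) and the Gaussian tail bound, for large $\mu$,

$$\Pr(\mathcal A^c)\le4\exp\!\big(-c\sqrt\mu/(1+\log\mu)\big)\le\mu^{-4}.$$

Put $\zeta=(Z+X)/s$ and $a=\operatorname{Re}(s^2)/|s|^2\in(0,1]$. On $\mathcal A$,

$$\operatorname{Re}\zeta^2\ge\frac{aZ^2-2|Z||X|-|X|^2}{|s|^2}\ge-\frac{2|X|^2}{\operatorname{Re}s^2}\ge-2.$$

For $\operatorname{Re}\zeta\ge0$, the formula $1-\Phi(\zeta)=(2\pi)^{-1/2}e^{-\zeta^2/2}\int_0^\infty e^{-\zeta y-y^2/2}dy$ gives $|1-\Phi(\zeta)|\le\frac12|e^{-\zeta^2/2}|$. Together with $\Phi(\zeta)=1-\Phi(-\zeta)$, this shows $|\bar G(\rho)|\le3$ on $\mathcal A$. By independence and Cauchy–Schwarz, the event $\mathcal A^c$ contributes at most $\mu\Pr(\mathcal A^c)^{1/2}\le1/\mu$ to $|H_l|$.

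**The backward signal.** Let $Q=|D|^2\mathbf 1\{|B|\le2|D|\}$. Write $D=\gamma B+D'$ with $D'$ independent of $B$. For large $\mu$ we have $|\gamma|\le1/4$. Then $|B|\le2|D|$ implies $|D|\le2|D'|$ and $|B|\le4|D'|$. Since $B$ has a bounded density,

$$\mathbb EQ\le C\,\mathbb E|D'|^3\le C\delta^{3/4}.$$

**Conclusion.** The bound $|B\bar B|\le2B^2+Q$ gives $|H_l|\le6P_l+3\mu\mathbb EQ+1/\mu$, which is the first claim.

For real $\rho$, we have $B\bar B\ge(B^2-Q)/2$ and $0\le\bar G\le1$. Moreover $\bar G\ge\Phi(-1)>0.15$ on $\mathcal A\cap\{G=1\}$. Hence

$$H_l(\rho)\ge0.075\,(P_l-\mu^{-3})-C\mu\delta^{3/4}.$$

The second claim follows because $P_l\ge1/2$. □

### B.2 Proof of the Lower Bound in Theorem 3

Since $\varepsilon_L$ is nonincreasing in $\mu$, we may assume $\mu\ge\mu_0$. Take $\epsilon>\varepsilon_L(\mu,\theta)$ and apply Lemma 4. The substitution $\rho=(1-\lambda)/(1+\lambda)$ maps the right half-plane onto the unit disc. Put

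$$k=\mu^{4/3},\qquad p=1+\frac1{\log\mu},\qquad \Omega=\Big\{|\arg\lambda|<\frac\pi{2p}\Big\},\qquad \Psi(\lambda)=\frac{F(\rho)}{P\,(1+k\lambda)^3}.$$

The analytic function $\Psi$ has three properties.

1. *It is bounded on $\Omega$ by a constant $C_0\ge1$.* We have $\delta=|1-\rho|\le2|\lambda|$. If $\delta\le1/\mu$, then $|\lambda|\le1$ and
$$1-|\rho|^2=\frac{2\delta\cos(\arg\lambda)}{|1+\lambda|}\ge\frac{\delta}{1+\log\mu}.$$
Lemma 5 then gives $|H_l|\le CP_l(1+(k\delta)^{3/4})$. If $\delta>1/\mu$, then $|H_l|\le\mu\le2P_l(k\delta)^3$. In both cases $|F|\le CP(1+k|\lambda|)^3$, while $|1+k\lambda|\ge(1+k|\lambda|)/\sqrt2$.

2. *It satisfies $|\Psi|\le\epsilon$ on $[\lambda_0,\infty)$, where $\lambda_0=\tan^2(\theta/2)\le\min(1,\theta^2)$.* This follows from Lemma 4.

3. *It satisfies $\Psi(\lambda_1)\ge c_0$ at $\lambda_1=c_1/k$, for small constants $c_0,c_1>0$.* This follows from Lemma 5 and $A_l\ge1/2$ on $[0,1]$.

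If $\lambda_1\ge\lambda_0$, then $\epsilon\ge c_0$ and we are done. Otherwise, consider the domain $\Omega\setminus[\lambda_0,\infty)$. The map $\lambda\mapsto\arcsin((\lambda/\lambda_0)^p)$ sends it conformally onto the strip $0<\operatorname{Re}z<\pi/2$, and sends the slit to the right edge. The harmonic measure of the slit at $\lambda_1$ is therefore

$$\chi=\frac2\pi\arcsin\big((\lambda_1/\lambda_0)^p\big)\ge\frac2\pi\,\frac{\lambda_1}{\lambda_0}\,\lambda_1^{1/\log\mu}\ge\frac{c}{\theta^2k}.$$

We now apply the two-constants theorem [18, Section 4.3]. It states that if an analytic function is bounded by $C_0$, and by $\epsilon$ on a boundary set of harmonic measure $\chi$ at a point, then its modulus at that point is at most $\epsilon^\chi C_0^{1-\chi}$. Hence $c_0\le C_0\epsilon^\chi$, and

$$\epsilon\ge(c_0/C_0)^{1/\chi}\ge\exp(-C\theta^2\mu^{4/3}).\qquad\square$$

### B.3 Proof of Theorem 4

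For $L=2$, the backward signal $B$ does not depend on the input. Let $U=Z_1(x)$ and $V=-Z_1(-x)$, which are independent standard normals. If $\langle x,x'\rangle=\rho$, then

$$Z_1(x')=\frac{1+\rho}2U-\frac{1-\rho}2V+\sqrt{\frac{1-\rho^2}2}\;\xi$$

with an independent standard normal $\xi$. Put $\lambda=\tan^2(\theta/2)$. At angle $\theta$, the probability of an active gate given $U,V$ is

$$\Phi\!\left(\frac{U/\sqrt\lambda-\sqrt\lambda\,V}{\sqrt2}\right).\tag{9}$$

In the notation of Section B.1, $U=\bar Z(1)$, $V=-\bar Z(-1)$, and (9) equals $\bar G(\cos\theta)$.

**Upper bound.** Freeze the output layer. Give rate $\mu$ to the hidden neurons in $\mathcal E=\{0<U<1,\ V>v\}$, and rate one to the rest. The client identifies these neurons by evaluating the layer at $x$ and $-x$. On $\mathcal E$, expression (9) decreases with the angle. So by (2), the limiting forgetting at every angle at least $\theta$ is at most

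$$\Phi\!\left(\frac{1/\sqrt\lambda-\sqrt\lambda\,v}{\sqrt2}\right)+\frac1{\mu\Pr(\mathcal E)}.$$

Take $v>0$ with $v^2=4\log\mu/(2+\lambda)$. Both terms are then $\mu^{-\lambda/(2+\lambda)+o(1)}$ as $\mu\to\infty$.

**Lower bound.** Let $\varepsilon_2(\mu,\theta)<\epsilon<1/8$, and apply Lemma 4 at $\rho=\cos\theta$. Since $A_1,A_2\ge1/2$ there, we get $\omega_1>0$ and $H_1\le2\epsilon P_1$. Also $H_1\ge\mathbb E[G\bar G]\ge1/4$, so $P_1\ge1/(8\epsilon)$.

Define $v$ by $\Phi(-v\sqrt{\lambda/2})=4\epsilon$. By (9), $\bar G\ge4\epsilon$ on $\{U>0,\ V\le v\}$. Therefore

$$2\epsilon P_1\ge H_1\ge4\epsilon\big(P_1-\mu\Phi(-v)\big),$$

which gives $P_1\le2\mu\Phi(-v)$. Combining the two bounds on $P_1$,

$$1\le16\,\mu\,\epsilon\,\Phi(-v)=\mu\,\epsilon^{1+2/\lambda+o(1)}\qquad\text{as }\epsilon\to0.$$

Thus $\varepsilon_2(\mu,\theta)\ge\mu^{-\lambda/(2+\lambda)-o(1)}$. Finally, $\lambda/(2+\lambda)=(1-\cos\theta)/(3+\cos\theta)$. □
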